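# On the Global Convergence and Estimation Performance of the Randomly Initialized Generalized Power Method for Heteroscedastic Probabilistic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood estimation in heteroscedastic probabilistic PCA requires maximizing a sum of $K$ different quadratic forms over $d\times K$ matrices with orthonormal columns. Wang, Jiang, Liu, and So proved that the generalized power method (GPM), started near the ground truth, approaches it up to an error proportional to the square root of the sampling residual. We remove the need for a good starting point. Under an explicit, dimension-free bound on the residual, and for every step size, GPM started uniformly at random comes within $\xi$ of a global maximizer after $O(\log(d/\delta)+\log(1/\xi))$ iterations, with probability $1-\delta$. The residual may be deterministic. The implied constant depends only on $K$, the population parameters, and the step size, and the order $\log(d/\delta)$ is necessary on every instance covered. The limiting error is linear in the residual. This yields the optimal rate $\sqrt{d/n}$ from $n\gtrsim d$ sub-Gaussian samples, and an entrywise bound for Gaussian samples.

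## 1 Introduction

Data sets often pool samples of unequal quality, and ordinary principal component analysis (PCA) loses accuracy by weighting them equally. Heteroscedastic probabilistic PCA (HPPCA) [9] gives each group of samples its own noise variance. When the variances and signal strengths are known, the likelihood assigns a different quadratic form to each principal component. Its maximization is a non-convex problem that no single eigendecomposition solves.

**Related works.** The generalized power method (GPM) [11] and its relatives are known to find critical points of such problems [2, 3]. Gilman, Burer, and Balzano [8] gave a semidefinite relaxation that is tight for large samples, at a much higher computational cost.

Our starting point is the theorem of Wang, Jiang, Liu, and So [15, Theorem 14]. If GPM starts near the ground truth and the residual matrices $\Delta_k$ are small, then its error decays geometrically to a level of order $(\sum_k\|\Delta_k\|)^{1/2}$. They left four questions open: random initialization, sub-Gaussian noise, linear convergence to a global maximizer, and entrywise error bounds.

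More recently, Wang, Chen, Jiang, and Balzano [16] showed that, with $n\gtrsim d\log d$ samples, every critical point is a global maximizer or a strict saddle, and the objective is strongly concave near its maximizers. On such a landscape, short-step gradient methods almost surely do not converge to a saddle [12]. This does not bound the running time, since randomly initialized gradient descent can need exponentially many steps to pass strict saddles [7]. Running-time bounds from random starts are known for phase retrieval [6], multi-spiked models [1], and $O(3)$ synchronization [17], where the analyses use the randomness of the data. We therefore ask:

*How many iterations does GPM need to solve the HPPCA problem from a random start?*

**Our contributions.** For fixed rank, population parameters, and step size, the answer is of order $\log(d/\delta)$, where $\delta$ is the failure probability. Let $\varepsilon$ be the size of the residual, $\mu$ the population gap, $\lambda_1a_1$ the population scale, and $\alpha>0$ the step size parameter (see Sections 2 and 3). Theorem 10 shows that if $\varepsilon\le \alpha\mu/(50(\alpha+\lambda_1a_1))$, then the global maximizer $\hat X$ is unique up to signs and, with probability at least $1-\delta$,
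$$
d_F(X^t,\hat X)\le \Big(\frac d\delta\Big)^{C}\Big(1-\frac{\mu}{4(\alpha+\lambda_1a_1)}\Big)^t\quad\text{for all }t,\qquad d_F(\hat X,Q)\le \frac{2.2\,\varepsilon}{\mu}.
$$
Here $Q$ is the ground truth and $C$ does not depend on $d$. The algorithm is exactly that of [15], with no injected noise, restarts, or fresh samples, and our residual condition is implied by theirs. Proposition 11 gives the matching lower bound, and Corollary 12 gives the statistical consequences. Together, these results answer the first three questions of [15], and the fourth for Gaussian data.

The proof has two main ingredients. The first is a spectral gap for the population Hessian at all nearly critical points. The second is an anti-concentration bound for the law of the $t$-th iterate that loses only a factor $C^t\,\mathrm{poly}(d)$.

We borrow the commutator form of the gradient from Brockett [4] and invariant cones from hyperbolic dynamics. The idea of comparing two trajectories to show that a trapping region is thin comes from Jin et al. [10]. They inject noise at each saddle, whereas we show that the randomness of $X^0$ lasts through all of them. The GPM map need not be a local diffeomorphism. This difficulty is treated qualitatively for gradient descent in [13], and we need a quantitative treatment.

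## 2 Preliminaries and Population-Residual Decomposition

### 2.1 Heteroscedastic probabilistic PCA

Let $d>K$ and $\mathrm{St}=\{X\in\mathbb R^{d\times K}:X^\top X=I\}$. We observe $L$ groups of independent samples
$$
y_{l,i}\sim N(0,\,S+v_lI),\qquad S=Q\,\mathrm{diag}(\lambda)\,Q^\top,\qquad l\le L,\ i\le n_l. \tag{2.1}
$$
The ground truth $Q=[q_1,\dots,q_K]\in\mathrm{St}$ is unknown, while $\lambda_1>\dots>\lambda_K>0$ and $v_l>0$ are known. Put $n=\sum_ln_l$, $w_{l,k}=\lambda_k/(\lambda_k+v_l)$, and
$$
M_k=\sum_{l=1}^L\frac{w_{l,k}}{nv_l}\sum_{i=1}^{n_l}\big(y_{l,i}y_{l,i}^\top-v_lI\big).
$$
The maximum-likelihood estimate solves [8, 15]
$$
\max_{X\in\mathrm{St}}\ f(X)=\sum_{k=1}^Kx_k^\top M_kx_k. \tag{2.2}
$$
We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\mathrm{sym}(A)=(A+A^\top)/2$. The tangent space at $X$ is $\mathcal T_X=\{V:\mathrm{sym}(X^\top V)=0\}$. Errors are measured by $d_F(X,Y)=\min_D\|X-YD\|_F$, where $D$ always denotes a diagonal sign matrix.

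### 2.2 Population-residual decomposition

As in [15], write $M_k=a_kS+\Delta_k$ with $a_k=\sum_ln_lw_{l,k}/(nv_l)$, so that $\mathbb E\Delta_k=0$. Set $N=\mathrm{diag}(a)$ and $\mathcal D(X)=[\Delta_1x_1,\dots,\Delta_Kx_K]$. Then
$$
f(X)=g(X)+\langle X,\mathcal D(X)\rangle,\qquad g(X)=\mathrm{tr}(X^\top SXN). \tag{2.3}
$$
Maximizing the population part $g$ is a quadratic program with an orthogonality constraint (QPOC).

Until Corollary 12, the numbers $a_1>\dots>a_K>0$ and the symmetric matrices $\Delta_k$ are **arbitrary and deterministic**. With $\lambda_j=a_j=0$ for $j>K$, define
$$
\mu_\lambda=\min_{k\le K}(\lambda_k-\lambda_{k+1}),\quad \mu_a=\min_{k\le K}(a_k-a_{k+1}),\quad \mu=\mu_\lambda\mu_a,\quad \varepsilon=\Big(\sum_k\|\Delta_k\|^2\Big)^{1/2}.
$$
We also use $\mu_*=\min_{k\le K}(\lambda_k-\lambda_{k+1})(a_k-a_{k+1})\ge\mu$. Note that $\|\mathcal D(V)\|_F\le\varepsilon\|V\|_F$ for all $V$, and $\|\mathcal D(X)\|_F\le\varepsilon$ for $X\in\mathrm{St}$.

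## 3 Generalized Power Method

Fix any $\alpha>0$ and let $\mathcal P_{\rm St}$ be the projection onto $\mathrm{St}$. GPM is the iteration
$$
X^{t+1}=T(X^t):=\mathcal P_{\rm St}(\mathcal B(X^t)),\qquad \mathcal B(X)=\alpha X+[M_1x_1,\dots,M_Kx_K].
$$
By *random initialization* we mean that $X^0$ is uniform on $\mathrm{St}$ and independent of the $M_k$. Put $\beta=\alpha+\lambda_1a_1$ and $\theta=\mu/(4\beta)$. Our standing assumption is
$$
\varepsilon\le\varepsilon_0:=\frac{\alpha\mu}{50\beta}. \tag{R}
$$
Since $\mu\le\lambda_1a_K$, we have $\varepsilon_0\le\alpha a_K/(50a_1)$, as well as $\varepsilon_0\le\mu/50$. The operator $\mathcal B$ is self-adjoint on $\mathbb R^{d\times K}$, with spectrum in $[0.98\alpha,1.02\beta]$.

Throughout, a *constant* is a positive number depending only on $(K,\lambda,a,\alpha)$, and never on $d$, $Q$, or the $\Delta_k$. This applies to $c$, $C$, and $O(\cdot)$, whose values may change from line to line.

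**Lemma 1 (Regularity and ascent).** *Let $X\in\mathrm{St}$ and $H(X)=(\mathcal B(X)^\top\mathcal B(X))^{1/2}$.*

*(a) We have $cI\preceq H(X)\preceq1.02\beta I$, $\ \mathcal B(X)=T(X)H(X)$, and $T(XD)=T(X)D$.*

*(b) The maps $T$ and $H$ extend holomorphically, with norm at most $C$, to the Frobenius $c$-neighborhood of $\mathrm{St}$ in $\mathbb C^{d\times K}$. On $\mathrm{St}$ they are $C$-Lipschitz, and their derivatives of any fixed order are bounded by a constant.*

*(c) We have $f(T(X))-f(X)\ge0.98\alpha\|T(X)-X\|_F^2$.*

*Proof.* For a unit vector $u\in\mathbb R^K$, positive semidefiniteness of $S$ gives
$$
\langle XNu,\mathcal B(X)u\rangle\ge\alpha\,u^\top Nu-\varepsilon a_1\ge0.98\alpha\,u^\top Nu. \tag{3.1}
$$
Hence $\sigma_{\min}(\mathcal B(X))\ge0.98\alpha a_K/a_1$. Also $\|\mathcal B(X)\|\le\beta+\varepsilon$. Thus $T(X)$ is the unique polar factor of $\mathcal B(X)$. Since $\mathcal B(XD)=\mathcal B(X)D$, part (a) follows.

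On the complex neighborhood, $\mathcal B(X)^\top\mathcal B(X)$, taken without conjugation, stays close to a fixed compact set of positive definite $K\times K$ matrices. The principal square root and its inverse are holomorphic and bounded there. Cauchy's estimates then give (b).

Finally, with $W=T(X)-X$, we have $f(T(X))-f(X)=2\langle W,\mathcal B(X)\rangle+\langle W,\mathcal B(W)\rangle$. The first term is nonnegative because $T(X)$ maximizes $\langle\cdot,\mathcal B(X)\rangle$ on $\mathrm{St}$. This proves (c). ∎

## 4 Theoretical Analysis and Main Results

By Lemma 1(c), GPM takes only boundedly many long steps, so the task is to control runs of short steps. Section 4.1 divides the nearly critical points into stable and unstable ones. Section 4.2 shows that a short step at a stable point leads to linear convergence to $\hat X$. Section 4.3 shows that a long run of short steps from an unstable point is improbable. Section 4.4 combines these facts.

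### 4.1 Basic properties of QPOC

Let $\mathfrak{so}(d)$ be the space of skew-symmetric matrices, and let $[A,B]=AB-BA$. For $X\in\mathrm{St}$, put
$$
N_X=XNX^\top,\qquad \Gamma(X)=[S,N_X],\qquad \mathcal A=[S,\cdot\,],\qquad \mathcal N=[N_X,\cdot\,].
$$
The operators $\mathcal A$ and $\mathcal N$ are self-adjoint on $\mathbb R^{d\times d}$, and they exchange symmetric and skew-symmetric matrices. The moduli of their nonzero eigenvalues lie in $[\mu_\lambda,\lambda_1]$ and $[\mu_a,a_1]$, respectively.

Let $\mathcal J_X$ be the restriction of $-\frac12(\mathcal A\mathcal N+\mathcal N\mathcal A)$ to $\mathfrak{so}(d)$. It is $C$-Lipschitz in $X$. For $\Omega\in\mathfrak{so}(d)$ we have $g(e^{s\Omega}X)=\langle S,e^{s\Omega}N_Xe^{-s\Omega}\rangle$, so at $s=0$,
$$
\frac{d}{ds}g(e^{s\Omega}X)=\langle\Gamma(X),\Omega\rangle,\qquad \frac{d^2}{ds^2}g(e^{s\Omega}X)=\langle\Omega,\mathcal J_X\Omega\rangle. \tag{4.1}
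$$
We work in the nearly critical region $\mathcal R=\{X\in\mathrm{St}:\|\Gamma(X)\|_F\le2.1\varepsilon_0\}$.

**Lemma 2 (Spectral gap).** *For $X\in\mathcal R$, no eigenvalue $h$ of $\mathcal J_X$ satisfies $4\varepsilon_0\le|h|\le0.8\mu$.*

*Proof.* The Jacobi identity gives $\mathcal A\mathcal N-\mathcal N\mathcal A=[\Gamma,\cdot\,]$. Since $\Gamma$ is skew-symmetric, this operator has norm at most $2\|\Gamma\|\le\sqrt2\|\Gamma\|_F\le3\varepsilon_0$.

Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\ker\mathcal A$ and $\ker\mathcal N$. Then
$$
\|\Pi\mathcal N-\mathcal N\Pi\|=\|(I-\Pi)\mathcal N\Pi\|\le\|\mathcal A\mathcal N\Pi\|/\mu_\lambda\le3\varepsilon_0/\mu_\lambda.
$$
It follows that
$$
\begin{aligned}
\|\mathcal A\mathcal N\Omega\|_F&\ge\mu_\lambda\|(I-\Pi)\mathcal N\Omega\|_F\ge\mu\|(I-\Pi')(I-\Pi)\Omega\|_F-3\varepsilon_0\|\Omega\|_F\\
&\ge(\mu-3\varepsilon_0)\|\Omega\|_F-\mu\big(\|\Pi\Omega\|_F+\|\Pi'\Omega\|_F\big).
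\end{aligned} \tag{4.2}
$$
By symmetry, the final bound also holds for $\|\mathcal N\mathcal A\Omega\|_F$.

Suppose $\mathcal J_X\Omega=h\Omega$ with $\|\Omega\|_F=1$ and $h\ne0$. Then $-h\Omega$ is within $1.5\varepsilon_0$ of both $\mathcal A\mathcal N\Omega$ and $\mathcal N\mathcal A\Omega$. Applying $\Pi$ and $\Pi'$ gives $\|\Pi\Omega\|_F+\|\Pi'\Omega\|_F\le3\varepsilon_0/|h|$. Now (4.2) yields
$$
|h|+3\mu\varepsilon_0/|h|\ge\mu-4.5\varepsilon_0\ge0.91\mu.
$$
The left side is convex in $|h|$. It is at most $0.83\mu$ at $|h|=4\varepsilon_0$ and at most $0.875\mu$ at $|h|=0.8\mu$. This excludes the whole interval. ∎

Call $X\in\mathcal R$ **unstable** if $\mathcal J_X$ has an eigenvalue above $0.8\mu$, and **stable** otherwise. By Lemma 2 and Weyl's inequality, two points of $\mathcal R$ within distance $c$ have the same number of eigenvalues above $0.8\mu$, and the same number below $-0.8\mu$. In particular, they are of the same type.

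**Lemma 3 (Error bound).** *The points $QD$ are stable. If $X$ is stable, then $d_F(X,Q)\le\|\Gamma(X)\|_F/(0.94\mu)$, and $\mathcal J_X$ has exactly $\dim\mathrm{St}$ eigenvalues below $-0.8\mu$. If $X$ is unstable, then $g(Q)-g(X)\ge0.99\mu_*$.*

*Proof.* From $X\in\mathcal R$, run the flow $\dot X=\Omega X$ with $\Omega=\mathcal N\mathcal A\Gamma\in\mathfrak{so}(d)$. Then $\dot\Gamma=-\mathcal A\mathcal N\Omega$, so $\frac{d}{ds}\frac12\|\Gamma\|_F^2=-\|\Omega\|_F^2$, and the flow stays in $\mathcal R$.

Since $\Gamma=\mathcal AN_X=-\mathcal NS$, we have $\Pi\Gamma=\Pi'\Gamma=0$. Thus (4.2) gives $\|\Omega\|_F\ge0.94\mu\|\Gamma\|_F$. Hence $\Gamma\to0$, and $\frac d{ds}\|\Gamma\|_F\le-0.94\mu\|\Omega\|_F$ while $\Gamma\ne0$. The flow therefore converges to a point $Z$ with $\Gamma(Z)=0$. Integrating and using (4.1), we obtain
$$
\|X-Z\|_F\le\frac{\|\Gamma(X)\|_F}{0.94\mu},\qquad |g(X)-g(Z)|\le\frac{\|\Gamma(X)\|_F^2}{0.94\mu}\le0.01\mu.
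$$
The two eigenvalue counts are constant along the flow, so it remains to examine $Z$.

As $S$ commutes with $N_Z$, the columns of $Z$ extend to an orthonormal basis with $Sz_i=\nu_iz_i$. For $i<j$, the matrix $z_iz_j^\top-z_jz_i^\top$ is an eigenvector of $\mathcal J_Z$ with eigenvalue $-(\nu_i-\nu_j)(a_i-a_j)$. So $Z$ is stable exactly when $\nu_k=\lambda_k$ for all $k\le K$, that is, when $Z=QD$. In that case the pairs with $i\le K$ give $dK-K(K+1)/2=\dim\mathrm{St}$ eigenvalues at most $-\mu$, and the other eigenvalues vanish.

Otherwise, write $g(Z)=\sum_{k\le K}(a_k-a_{k+1})(\nu_1+\dots+\nu_k)$. Each partial sum is at most $\lambda_1+\dots+\lambda_k$. At the first $k$ with $\nu_k\ne\lambda_k$, it falls short by at least $\lambda_k-\lambda_{k+1}$. Thus $g(Z)\le g(Q)-\mu_*$. ∎

### 4.2 Invariant cones and linear convergence of GPM

For $X\in\mathrm{St}$ and $U,V\in\mathbb R^{d\times K}$, define
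$$
\langle U,V\rangle_X=\langle U,VH(X)\rangle,\qquad \mathcal H_X(V)=\langle V,\mathcal B(V)\rangle-\|V\|_X^2,\qquad \Psi_X(V)=\mathcal H_X(V)-\theta\|V\|_X^2.
$$
The norm $\|\cdot\|_X$ is within constant factors of $\|\cdot\|_F$. Define $\mathcal L_X:\mathcal T_X\to\mathcal T_X$ by $\langle U,\mathcal L_XV\rangle_X=\langle U,\mathcal B(V)\rangle$ for $U,V\in\mathcal T_X$. It is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_X$, and $\mathcal H_X(V)=\langle V,(\mathcal L_X-I)V\rangle_X$ on $\mathcal T_X$.

Call $X$ **slow** if $\|T(X)-X\|_X\le\eta$. The results of Sections 4.2 and 4.3 hold once the constant $\eta>0$ is small enough, and the constants hidden in $O(\cdot)$ do not depend on $\eta$. At a fixed point of $T$, all terms $O(\eta)$ vanish.

**Lemma 4 (Spectrum at slow points).** *Every slow point $X$ lies in $\mathcal R$, and $\mathcal L_X$ has no eigenvalue in $(1+0.8\theta,1+1.3\theta)$. If $X$ is also stable, then all eigenvalues of $\mathcal L_X$ lie in $(0,1-1.3\theta]$.*

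*Proof.* We have $\mathcal B(X)=XH(X)+O(\eta)$. The skew-symmetric part of $\mathcal B(X)X^\top$ is therefore $O(\eta)$, which gives
$$
\|\Gamma(X)\|_F\le2\varepsilon+O(\eta). \tag{4.3}
$$
So $X\in\mathcal R$. Applying (3.1) to the eigenvectors of $H(X)$ shows that $H(X)\succeq0.9\alpha I$.

Since $f(X)+\alpha K=\langle X,\mathcal B(X)\rangle$, the second derivative of $f(e^{s\Omega}X)$ at $s=0$ is
$$
2\langle\Omega X,\mathcal B(\Omega X)\rangle+2\langle\Omega^2X,\mathcal B(X)\rangle=2\mathcal H_X(\Omega X)+O(\eta)\|\Omega\|_F^2.
$$
The residual part of (2.3) contributes at most $4\varepsilon\|\Omega\|_F^2$ in absolute value. By (4.1),
$$
|2\mathcal H_X(\Omega X)-\langle\Omega,\mathcal J_X\Omega\rangle|\le5\varepsilon_0\|\Omega\|_F^2. \tag{4.4}
$$
Let $\mathcal E$ be spanned by the eigenvectors of $\mathcal J_X$ with eigenvalues above $0.8\mu$. For $\Omega\in\mathcal E$,
$$
\mathcal H_X(\Omega X)\ge0.35\mu\|\Omega\|_F^2\ge1.3\theta\|\Omega X\|_X^2. \tag{4.5}
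$$
In particular, these vectors $\Omega X$ form a subspace of $\mathcal T_X$ of dimension $\dim\mathcal E$.

Any $V\in\mathcal T_X$ can be written as $XA+W$ with $A$ skew-symmetric and $X^\top W=0$. The matrix $\Omega_V=XAX^\top+WX^\top-XW^\top$ satisfies $\Omega_VX=V$ and $\|\Omega_V\|_F^2\le2\|V\|_F^2$. The subspace $\{V:\Omega_V\perp\mathcal E\}$ has codimension at most $\dim\mathcal E$. On it, Lemma 2 and (4.4) give
$$
\mathcal H_X(V)\le9\varepsilon_0\|V\|_F^2\le(10\varepsilon_0/\alpha)\|V\|_X^2=0.8\theta\|V\|_X^2.
$$
The Courant–Fischer theorem now gives the gap.

If $X$ is stable, repeat (4.5) with the eigenvalues below $-0.8\mu$. By Lemma 3, the resulting subspace is all of $\mathcal T_X$, and $\mathcal H_X(V)\le-1.3\theta\|V\|_X^2$ on it. ∎

We next linearize $T$. Let $X$ be slow and $X'\in\mathrm{St}$. Put $W=X'-X$ and $W^+=T(X')-T(X)$, and let $V$ be the Euclidean projection of $W$ onto $\mathcal T_X$. With $e=(\eta+\|W\|_F)\|W\|_F$, we claim that
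$$
W=V+O(e),\qquad W^+=\mathcal L_XV+O(e). \tag{4.6}
$$
The first estimate follows from $\mathrm{sym}(X^\top W)=-\frac12W^\top W$. The same identity at $T(X)=X+O(\eta)$ shows that $W^+$ is within $O(e)$ of $\mathcal T_X$. Moreover,
$$
\mathcal B(W)=W^+H(X)+T(X')\big(H(X')-H(X)\big)=W^+H(X)+X\big(H(X')-H(X)\big)+O(e).
$$
The term $X(H(X')-H(X))$ is orthogonal to $\mathcal T_X$. Testing against $U\in\mathcal T_X$ gives the second estimate.

**Lemma 5 (Invariant cone).** *There is a constant $r$ with the following property. If $X$ and $X'$ are slow, $\|W\|_F\le r$, and $\Psi_X(W)\ge0$, then*
$$
\|W^+\|_F\le r\qquad\text{and}\qquad\Psi_{T(X)}(W^+)\ge(1+\theta)^2\Psi_X(W).
$$

*Proof.* Put $\kappa=1+\theta$. Expand $V$ in an $X$-orthonormal eigenbasis of $\mathcal L_X$, with eigenvalues $\kappa_i$ and coordinates $\omega_i$. By Lemma 4,
$$
\Psi_X(\mathcal L_XV)-\kappa^2\Psi_X(V)=\sum_i(\kappa_i-\kappa)^2(\kappa_i+\kappa)\omega_i^2\ge(0.2\theta)^2\|V\|_X^2.
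$$
Using (4.6) and $H(T(X))=H(X)+O(\eta)$, we obtain
$$
\Psi_{T(X)}(W^+)-\kappa^2\Psi_X(W)\ge\big(c-O(\eta+r)\big)\|W\|_F^2.
$$
Similarly,
$$
\langle W,W^+-W\rangle_X\ge\Psi_X(W)+\theta\|W\|_X^2-O(\eta+r)\|W\|_F^2.
$$
Fix $r$ so small that, for $\eta\le r$, the first right side is nonnegative and the second is at least $c\|W\|_F^2$.

Because both points are slow, $W^+-W=O(\eta)$. The second inequality then gives $W=O(\eta)$, and so $W^+=O(\eta)$. Its norm is at most $r$ for small $\eta$. ∎

**Proposition 6 (Linear convergence to the global maximizer).** *Problem (2.2) has a global maximizer $\hat X$ that is unique up to column signs, and $d_F(\hat X,Q)\le2.2\varepsilon/\mu$. If $X$ is slow and stable, then $d_F(T^t(X),\hat X)\le C(1-\theta)^t$ for all $t\ge0$.*

*Proof.* For $s\in[0,1]$, let $T_s$ be the GPM map for the residuals $s\Delta_k$, which also satisfy (R). The set of pairs $(s,X)$ such that $X$ is a stable fixed point of $T_s$ is compact. At each such pair, (4.6) and Lemma 4 show that the derivative of $T_s$ has spectrum in $(0,1)$. Nearby fixed points lie in $\mathcal R$ and are stable. By the implicit function theorem, the set is locally a graph over $s$. Hence the number of stable fixed points does not depend on $s$.

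At $s=0$, (4.3) and Lemma 3 show that the stable fixed points are the $2^K$ matrices $QD$. So $T=T_1$ has exactly $2^K$ stable fixed points.

Any global maximizer is a fixed point by Lemma 1(c). It is stable, since otherwise (4.5) gives a curve along which $f$ has positive second derivative. Its $2^K$ sign changes are also global maximizers, so they exhaust the stable fixed points. This proves uniqueness. The error bound follows from (4.3) and Lemma 3.

Finally, apply (4.6) with $X'=T(X)$. Lemma 4 gives
$$
\|T^2(X)-T(X)\|_{T(X)}\le\big(1-1.3\theta+O(\eta)\big)\|T(X)-X\|_X\le(1-\theta)\|T(X)-X\|_X.
$$
Thus $T(X)$ is slow, and it is stable because it is within $O(\eta)$ of $X$. By induction the steps decay geometrically, and the limit is a stable fixed point. ∎

### 4.3 Anti-concentration of the iterates

Let $X^0$ be uniform on $\mathrm{St}$. Let $\sigma_t(X)$ be the least singular value of the derivative of $T^t$ on $\mathcal T_X$. Then $\sigma_0=1$ and
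$$
\sigma_{t+1}(X^0)\ge\sigma_1(X^t)\,\sigma_t(X^0). \tag{4.7}
$$
Call a smooth tangent vector field $E$ *admissible* if its Frobenius norm and its Lipschitz constant are bounded by a constant. Let $\varphi_s$ be its flow. A Borel set $A\subset\mathrm{St}$ is *$(w,b)$-thin along $E$* if $A\cap\varphi_s(A)=\emptyset$ for all $w\le s\le b$.

**Lemma 7 (Iterates avoid thin sets).** *Let $A$ be $(w,b)$-thin along an admissible field, with $w>0$ and $b\in(0,1]$. For all $t\ge0$ and $\sigma\in(0,1]$,*
$$
\mathbb P\big(\sigma_t(X^0)\ge\sigma,\ X^t\in A\big)\le\frac{C^{t+1}d}{\sigma^2}\cdot\frac wb.
$$

*Proof.* Put $F=T^t$, write $F'$ for its derivative, and let $\nabla$ be the covariant derivative on $\mathrm{St}$. The second fundamental form of $\mathrm{St}$, given by $V\mapsto-XV^\top V$, is bounded independently of $d$. Lemma 1(b) and the chain rule therefore give $\|F'\|,\|\nabla F'\|\le C^{t+1}$. In particular, $\sigma_t$ is $C^{t+1}$-Lipschitz along curves.

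On the open set $\{\sigma_t>\sigma/2\}$, define a vector field $U$ by $F'[U]=E\circ F$. Then $\|U\|_F\le C/\sigma$. Differentiating gives
$$
F'[\nabla_VU]=\nabla_{F'[V]}E-(\nabla_VF')[U].
$$
Hence $\|\nabla U\|\le C^{t+1}/\sigma^2$ and $|\operatorname{div}U|\le dK\,C^{t+1}/\sigma^2$.

Let $A'=\{\sigma_t\ge\sigma\}\cap F^{-1}(A)$, and let $b'=b\sigma^2/(dC_0^{t+1})$ with $C_0$ a large constant. For $0\le s\le b'$, the flow $\psi_s$ of $U$ from $A'$ exists and stays in $\{\sigma_t\ge3\sigma/4\}$. It is injective, and its Jacobian is at least $1/2$ by Liouville's formula.

Moreover, $F\circ\psi_s=\varphi_s\circ F$. By thinness, the sets $\psi_{jw}(A')$ for integers $0\le j\le b'/w$ are pairwise disjoint. There are at least $b'/w$ of them, and each has measure at least $\mathbb P(A')/2$. Therefore $\mathbb P(A')\le2w/b'$. ∎

Fix an orthonormal basis $(\Omega_i)$ of $\mathfrak{so}(d)$. It has fewer than $d^2$ elements.

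**Lemma 8 (Escape from unstable points).** *For integers $t,m\ge0$ and $\sigma\in(0,1]$,*
$$
\mathbb P\big(\sigma_t(X^0)\ge\sigma;\ X^t\text{ is unstable};\ X^t,\dots,X^{t+m}\text{ are slow}\big)\le C^{t+1}d^6\sigma^{-2}(1+\theta)^{-m}.
$$

*Proof.* Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.1\mu]$ and equals $1$ on $[0.8\mu,\lambda_1a_1]$. Define
$$
E_i(X)=\big(\chi(\mathcal J_X)\Omega_i\big)X.
$$
These fields are admissible. Indeed, $\chi(\mathcal J)=\int\hat\chi(z)e^{\mathrm iz\mathcal J}\,dz$ with $\hat\chi$ rapidly decaying, and $\|e^{\mathrm iz\mathcal J}-e^{\mathrm iz\mathcal J'}\|\le|z|\,\|\mathcal J-\mathcal J'\|$.

At a slow unstable point, $\chi(\mathcal J_X)$ is the orthogonal projector onto $\mathcal E\ne\{0\}$. So $\|\chi(\mathcal J_X)\Omega_i\|_F\ge1/d$ for some $i$, and (4.5) gives
$$
\Psi_X(E_i(X))\ge(0.35\mu-1.02\beta\theta)/d^2\ge0.09\mu/d^2.
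$$
Let $A_i$ be the set of $X$ such that $\Psi_X(E_i(X))\ge0.09\mu/d^2$ and $X,\dots,T^m(X)$ are slow. The event in the statement forces $X^t\in\bigcup_iA_i$.

Let $\varphi_s$ be the flow of $E_i$. Suppose that $X$ and $\varphi_s(X)$ both lie in $A_i$, where $0<s\le b:=c/d^2$ and $c$ is small. Their difference $W=sE_i(X)+O(s^2)$ satisfies $\|W\|_F\le r$ and
$$
\Psi_X(W)\ge0.09\mu s^2/d^2-Cs^3\ge0.04\mu s^2/d^2.
$$
Applying Lemma 5 $m$ times gives $Cr^2\ge0.04\mu(1+\theta)^{2m}s^2/d^2$. Thus $A_i$ is $(Cd(1+\theta)^{-m},\,b)$-thin along $E_i$. Apply Lemma 7 and sum over $i$. ∎

To use Lemma 8, we must keep $\sigma_t(X^0)$ from becoming too small.

**Lemma 9 (Nearly singular steps are rare).** *At every slow point, $\sigma_1\ge c$. Moreover, for $t\ge0$ and $\sigma,\tau\in(0,1]$,*
$$
\mathbb P\big(\sigma_t(X^0)\ge\sigma,\ \sigma_1(X^t)\le\tau\big)\le C^{t+1}d^C\sigma^{-2}\tau^c.
$$

*Proof. Step 1: a determinant of fixed size.* On symmetric $K\times K$ matrices $R$, define
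$$
\Phi_X(R)=\mathrm{sym}\big(X^\top\mathcal B^{-1}(T(X)R)\big),\qquad\phi(X)=\det\Phi_X.
$$
Both $\Phi_X$ and $\phi$ are holomorphic and bounded by a constant on the neighborhood in Lemma 1(b).

Differentiating $\mathcal B(X)=T(X)H(X)$ along $V\in\mathcal T_X$ gives $V=\mathcal B^{-1}(\dot TH)+\mathcal B^{-1}(T\dot H)$. Since $\mathrm{sym}(X^\top V)=0$, we get $\|\Phi_X(\dot H)\|_F\le C\|\dot T\|_F$. Cramer's rule gives $|\phi(X)|\,\|\dot H\|_F\le C\|\dot T\|_F$, and hence $|\phi(X)|\,\|V\|_F\le C\|\dot T\|_F$. That is,
$$
\sigma_1(X)\ge c\,|\phi(X)|. \tag{4.8}
$$
At a slow point, $\langle R,\Phi_X(R)\rangle\ge\langle XR,\mathcal B^{-1}(XR)\rangle-O(\eta)\|R\|_F^2\ge c\|R\|_F^2$. So $|\phi|\ge c$ there, which proves the first claim.

*Step 2: $\phi$ vanishes to bounded order.* Let $X\in\mathrm{St}$. Since $d>K$, we can write $\hat X=e^\Omega X$ with $\Omega\in\mathfrak{so}(d)$ and $\|\Omega\|\le\pi$. The function $u(z)=\phi(e^{z\Omega}X)$ is holomorphic and bounded by $C$ on a strip $|\operatorname{Im}z|<c$. Also $|u(1)|\ge c$, because $\hat X$ is slow.

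There is a constant integer $p$ such that every function with these properties satisfies $\max_{0\le j\le p}|u^{(j)}(0)|\ge1/p$. Otherwise, Montel's theorem would produce a nonzero holomorphic function on the strip with all derivatives zero at the origin.

Let $\partial_i$ denote differentiation along the admissible field $X\mapsto\Omega_iX$. Write $\Omega=\sum_i\omega_i\Omega_i$, so that $\sum_i|\omega_i|\le\pi d^2$ and $u^{(j)}(0)=(\sum_i\omega_i\partial_i)^j\phi(X)$. Thus, for some constant $c_0\le1$ and every $X$,
$$
\max_{0\le j\le p}\ \max_{i_1,\dots,i_j}|\partial_{i_j}\cdots\partial_{i_1}\phi(X)|\ge c_0d^{-2p}. \tag{4.9}
$$
By Cauchy's estimates, all such derivatives of order at most $p+1$ are bounded by a constant.

*Step 3: covering by thin sets.* By (4.8), $\sigma_1(X)\le\tau$ implies $|\phi(X)|\le\tau_0:=C\tau$. Put $\tau_j=\tau_0^{3^{-j}}$. If $\tau_p\ge c_0d^{-2p}$, the asserted bound exceeds $1$ for suitable constants. So assume $\tau_p<c_0d^{-2p}$.

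Suppose $|\phi(X)|\le\tau_0$. By (4.9), there is a least $j<p$ such that some derivative of order $j+1$ exceeds $\tau_{j+1}$ in modulus at $X$. Hence $X$ belongs to one of at most $pd^{2p}$ sets of the form
$$
A=\{|\zeta|\le\tau_j,\ |\partial_i\zeta|>\tau_{j+1}\},\qquad\zeta=\partial_{i_j}\cdots\partial_{i_1}\phi.
$$
For $X\in A$ and $0<s\le b:=c\tau_{j+1}$, Taylor's formula gives $|\zeta(e^{s\Omega_i}X)-\zeta(X)|>s\tau_{j+1}/2$. Therefore $A$ is $(w,b)$-thin with $w=4\tau_j/\tau_{j+1}$. Since $w/b=O(\tau_{j+1})=O(\tau_p)$, Lemma 7 and a union bound finish the proof. ∎

### 4.4 Estimation performance of GPM

**Theorem 10 (Global convergence and estimation performance).** *Let $\alpha>0$, and let $\Delta_1,\dots,\Delta_K$ be any symmetric matrices satisfying (R). Put $\theta=\mu/(4(\alpha+\lambda_1a_1))$. There is a constant $C=C(K,\lambda,a,\alpha)$ for which the following hold.*

*(a) (**Global maximizer**) The global maximizer $\hat X$ of (2.2) is unique up to column signs, and $d_F(\hat X,Q)\le2.2\varepsilon/\mu$.*

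*(b) (**Random initialization**) Let $X^0$ be uniform on $\mathrm{St}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge0$,*
$$
d_F(X^t,\hat X)\le(d/\delta)^C(1-\theta)^t,\qquad d_F(X^t,Q)\le(d/\delta)^C(1-\theta)^t+\frac{2.2\,\varepsilon}{\mu}.
$$

*(c) (**Warm start**) If $g(Q)-g(X^0)+2\sum_k\|\Delta_k\|\le\mu_*/2$, then the same bounds hold deterministically, with $C$ in place of $(d/\delta)^C$.*

*Proof.* Part (a) is in Proposition 6. Fix $\eta$ small enough for all the preceding results. By Lemma 1(c), a step from a non-slow point raises $f$ by at least $c\eta^2$. Since $|f|\le C$, every trajectory has at most a constant number $N_0$ of non-slow iterates.

For (b), put $\Lambda=\lceil\log(d/\delta)\rceil\ge1$. For integers $t,j\ge0$, let $u=t+j+\Lambda$. Apply Lemmas 8 and 9 with $\sigma=e^{-j}$, $m=C_1u$, and $\tau=e^{-C_1u}$. If $C_1$ is a large enough integer constant, each of the two events has probability at most
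$$
e^{(C-cC_1)u}\le\delta\,2^{-t-j-3}.
$$
Summing over $t$ and $j$, with probability at least $1-\delta$ none of these events occurs. Assume this from now on, and define
$$
u_t=t+\big\lceil\max\{0,-\log\sigma_t(X^0)\}\big\rceil+\Lambda.
$$
Then $u_0=\Lambda$. Whenever $u_t<\infty$, the following hold.

1. We have $\sigma_1(X^t)>e^{-C_1u_t}$, so $u_{t+1}\le(C_1+2)u_t$ by (4.7).
2. If $X^t$ is slow, then $u_{t+1}\le u_t+C$, by (4.7) and the first claim of Lemma 9.
3. If $X^t$ is slow and unstable, then one of the next $C_1u_t$ iterates is not slow.

Divide the trajectory into rounds, the first starting at time $0$. Suppose that a round starts at time $t$. If $X^t$ is slow and stable, stop. Otherwise, let $t'\ge t$ be the first time at which the iterate is not slow, and start the next round at $t'+1$.

By item 3, $t'-t\le C_1u_t$. By items 1 and 2,
$$
u_{t'+1}\le(C_1+2)(1+CC_1)u_t=:C_2u_t.
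$$
Each completed round contains a non-slow iterate. We therefore stop, at a slow stable point, at some time $t_*\le u_{t_*}\le C_2^{N_0}\Lambda$.

Proposition 6 gives $d_F(X^t,\hat X)\le C(1-\theta)^{t-t_*}$ for $t\ge t_*$. This also holds for $t<t_*$, because $d_F\le\sqrt{2K}$. Since $t_*\le C\log(d/\delta)$ and $d/\delta\ge2$, the first bound in (b) follows. The second follows from (a) and the triangle inequality.

For (c), monotonicity of $f$ and $|f-g|\le\sum_k\|\Delta_k\|$ give $g(Q)-g(X^t)\le\mu_*/2$ for all $t$. By Lemma 3, no iterate is unstable. One of the first $N_0+1$ iterates is slow, hence stable, and Proposition 6 applies. ∎

We add three comments.

**i) Theorem 10 covers every case of [15, Theorem 14].** We use the notation of that paper, the constants its proofs produce, and $\ell=\lambda_1a_1$. Its residual condition implies
$$
\sum_k\|\Delta_k\|\le \frac{\alpha c\delta^2\bar\eta}{L_g\eta_1^2\beta_4^2\beta_3}.
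$$
Here $c\delta^2\le\ell(1-\delta)\delta^2\le4\ell/27$. Testing the definitions at $Q$ and along plane rotations of $Q$ gives $\bar\eta\le\mu_*/2$, $\eta_1\ge2/\mu_*$, $\beta_4\ge\beta$, and $\beta_3,L_g\ge\ell$. Since $\mu_*^2\le\mu\ell$ and $\mu_*\le\beta$, the right side is at most $\alpha\mu/(54\beta)$, so (R) holds. Its initialization condition gives $g(Q)-g(X^0)\le\mu_*/4$, so part (c) applies.

An error bound linear in the residual was shown for the global maximizer in [15, Lemma 15]. Here it is attained by the iterates.

**ii) Condition (R) has the right order for $\alpha\ge\lambda_1a_1$ and $\mu=\mu_*$.** Extend $Q$ to an orthonormal basis $(q_j)$, and let $k$ attain $\mu_*$. Take $\Delta_k=\varepsilon(q_{k+1}q_{k+1}^\top-q_kq_k^\top)$ and all other residuals zero. Then $f$ is linear in the numbers $(q_j^\top x_i)^2$. By Birkhoff's theorem, some maximizer has basis vectors as its columns.

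Exchanging $q_k$ and $q_{k+1}$ changes $f(Q)$ by $2\varepsilon-\mu_*$. So for $\varepsilon>\mu/2$, some global maximizer is at distance at least $\sqrt2$ from $Q$. In this regime, (R) allows every $\varepsilon\le\mu/100$.

**iii) The constant $C$ is not explicit.** It is independent of $d$, but the proof gives no useful dependence on $K$, the gaps, or $\alpha$. The residual threshold, the linear rate, and the limiting error are explicit.

The factor $(d/\delta)^C$ costs $O(\log(d/\delta))$ iterations. This cost is unavoidable on every instance.

**Proposition 11 (Lower bound).** *Assume (R), and let $X^0$ be uniform on $\mathrm{St}$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d-K+1}$. There is a constant $\rho>1$ such that, for all $t$,*
$$
\mathbb P\big(d_F(X^t,Q)\ge1\big)\ge\mathbb P\big(|\omega_1|\le\rho^{-t}/4\big).
$$
*In particular, if the left side is at most $\delta\le1/2$, then $t\ge\log(c\sqrt{d-K}/\delta)/\log\rho$.*

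*Proof.* Let $\rho>1$ be a Lipschitz constant of $T$. Condition on the last $K-1$ columns of $X^0$. Then $x_1^0$ is uniform on the unit sphere of a space of dimension $d-K+1$. By Lemma 1, $G(x_1^0)=q_1^\top x_1^t$ is odd and $\rho^t$-Lipschitz.

Lévy's isoperimetric inequality says that the geodesic $s$-neighborhood of a set of measure at least $1/2$ has at least the measure of the $s$-neighborhood of a hemisphere. Apply it to $\{G\le0\}$ and $\{G\ge0\}$ with $s=\rho^{-t}/2$. This gives
$$
\mathbb P(|G|\le1/2)\ge\mathbb P(|\omega_1|\le\sin s)\ge\mathbb P(|\omega_1|\le s/2).
$$
If $|G|\le1/2$, then $d_F^2(X^t,Q)\ge2-2|G|\ge1$. The last claim holds because the $\delta$-quantile of $|\omega_1|$ is $O(\delta/\sqrt{d-K})$ for $\delta\le1/2$. ∎

We now return to random data. Let $\|\cdot\|_{\max}$ be the largest absolute entry, and let $\|Q\|_{2,\infty}$ be the largest row norm of $Q$.

**Corollary 12 (Sub-Gaussian and entrywise guarantees).** *Let the $y_{l,i}$ be independent and centered, with covariances $S+v_lI$ and sub-Gaussian norms at most $B$. Let constants also depend on $B$, $L$, the $v_l$, and the proportions $n_l/n$. Let $\delta\in(0,1)$ and $n\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$, randomly initialized GPM satisfies*
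$$
d_F(X^t,Q)\le C\sqrt{\frac{d+\log(1/\delta)}n}\qquad\text{for all }t\ge C\log(n/\delta).
$$
*Under the Gaussian model (2.1), for each such $t$, with probability at least $1-\delta$,*
$$
\min_D\|X^t-QD\|_{\max}\le C\Big(\sqrt{\frac{\log(d/\delta)}d}+\|Q\|_{2,\infty}\Big)\sqrt{\frac{d+\log(1/\delta)}n}.
$$

*Proof.* We use [14, Theorem 4.6.1]. If an $m\times d$ matrix has independent, centered, isotropic rows of sub-Gaussian norm at most $B'$, then with probability at least $1-2e^{-x^2}$ all its singular values lie within $CB'^2(\sqrt d+x)$ of $\sqrt m$, where $C$ is absolute.

Apply this to each group after whitening. With probability at least $1-\delta/3$, we get $\varepsilon\le C\sqrt{(d+\log(1/\delta))/n}\le\varepsilon_0$. Now apply Theorem 10(b) conditionally on the data, with failure probability $\delta/3$. For $t\ge C\log(n/\delta)$, the geometric term is at most $n^{-1/2}$. This proves the first claim.

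In the Gaussian model, the joint law of the data and $X^0$ is invariant under orthogonal maps that fix the columns of $Q$. The event (R) is invariant, and on it the iterates are equivariant. Conditionally on (R), each $z_k=(I-QQ^\top)x_k^t$ is therefore rotation invariant in the orthogonal complement of those columns. The spherical cap bound gives
$$
\mathbb P\big(|(z_k)_i|>x\|z_k\|_2\ \big|\ \text{(R)}\big)\le2e^{-(d-K)x^2/2}.
$$
Since $d-K\ge d/(K+1)$, we may take $x=C\sqrt{\log(d/\delta)/d}$ and make the union of these events over $i$ and $k$ have probability at most $\delta/3$. Also $\|z_k\|_2\le d_F(X^t,Q)$.

Finally, let $D$ attain $d_F(X^t,Q)$, and write $X^t-QD=[z_1,\dots,z_K]+QQ^\top(X^t-QD)$. Each entry of the last term is at most $\|Q\|_{2,\infty}\,d_F(X^t,Q)$ in modulus. Combining these bounds with the first claim proves the second. ∎

The rate $\sqrt{d/n}$ is minimax optimal already for $L=1$ [5], while the guarantee for the iterates in [15] is of order $(d\log d/n)^{1/4}$. If $\|Q\|_{2,\infty}=O(d^{-1/2})$ and $\delta=1/d$, our entrywise bound is $O(\sqrt{\log d/n})$.

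## 5 Concluding Remarks

Under condition (R), GPM needs no designed initialization for HPPCA. From a random start it passes all saddles in $O(\log(d/\delta))$ iterations, which is optimal in order, and then converges linearly to the global maximizer.

Two questions remain. The first is whether the constant in Theorem 10(b) can be made polynomial in $K$ and the inverse gaps. Our argument lets each round multiply the elapsed time by a constant, and avoiding this seems to require knowing which saddles are visited. The second is whether, for Gaussian data with $n$ proportional to $d$, the logarithmic bound persists down to the threshold at which the weakest component becomes detectable.
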